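# The cost of closing the duality gap of the Lorentzian trace ratio problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Stiefel manifold, one redundant matrix inequality of order $n$ and a scaling close the Lagrangian duality gap of the generalized trace ratio problem. We ask what this costs when a single sign in the orthogonality constraint is reversed. By a new matrix S-lemma, the gap can still be closed for every weight matrix. However, for $n\times p$ variables with $2\le p\le n/2$, the least order of an exact semidefinite certificate is $\binom{n-2}{p-1}$, up to a factor $2n^2$. If the Lagrangian dual has order below this binomial coefficient, the ratio of the dual value to the primal value is unbounded. For $p=n-1$ the unweighted problem has a certificate of polynomial order, while weights of any fixed condition number greater than one can force order $2^{\Omega(\sqrt n)}$.

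**Keywords** Trace ratio problem · Matrix S-lemma · Lagrangian duality · Indefinite Stiefel manifold · Semidefinite extension complexity

**Mathematics Subject Classification** 90C22 · 90C26 · 90C32 · 90C46

## 1 Introduction

We study the Lorentzian trace ratio problem

$$
{\rm (LTRP)}\qquad v(A,B)=\sup\ \frac{\operatorname{tr}(GX^TBX)}{\operatorname{tr}(GX^TAX)}\quad{\rm s.t.}\quad X^TJX=I_p,
$$

where $X\in\mathbb R^{n\times p}$, $2\le p\le n-1$ and $J=\operatorname{Diag}(I_{n-1},-1)$. The matrices $A,B,G$ are symmetric, and $A,G$ are positive definite. After rotating the columns of $X$ and rescaling $G$, we assume

$$G=\operatorname{Diag}(g_1,\dots,g_p),\qquad 1=g_1\ge\dots\ge g_p>0,$$

and we put $g_i=0$ for $i>p$.

With $I_n$ in place of $J$, this is the generalized trace ratio problem of Yang and Xia [1]. They proved a matrix S-lemma and used it to close the duality gap in two steps. They add the redundant constraint $XX^T\preceq I_n$, in the spirit of Anstreicher and Wolkowicz [2], and then divide all constraints by the denominator.

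For one column, the S-lemma with equality applies to definite and indefinite constraints alike [3]. For several columns, the trace minimization principles of Kovač-Striko and Veselić [4] and of Liang, Wang, Zhang and Li [5] express $\inf\operatorname{tr}(GX^TQX)$ through the eigenvalues of the pencil $Q-\lambda J$. Thus (LTRP) can be solved by bisection and eigenvalue computations. This suggests the following question: *can redundant constraints still close the duality gap after one sign is reversed, and how large must they be?*

We allow a broad class of constraints. A *redundant system of order $q$* is a finite system

$$\mathcal E(X,y)=0,\qquad \mathcal P(X,y)\succeq0,$$

with $\mathcal P(X,y)\in\mathbb S^q$, that has a solution $y$ for every feasible $X$. Each entry of $\mathcal E$ and $\mathcal P$ is a polynomial of degree at most two in $X$ plus a linear function of $y$. The equations include $X^TJX=I_p$. The system may depend on $G$, but not on $A$ or $B$. The numbers of equations and of auxiliary variables $y$ are unrestricted.

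Adding such a system and scaling gives

$$
{\rm (LRS)}\qquad \sup_{X\ne0,\,y}\ \frac{\operatorname{tr}(GX^TBX)}{\operatorname{tr}(GX^TAX)}\quad{\rm s.t.}\quad
\frac{\mathcal E(X,y)}{\operatorname{tr}(GX^TAX)}=0,\quad \frac{\mathcal P(X,y)}{\operatorname{tr}(GX^TAX)}\succeq0 .
$$

Let $d(A,B)$ be the value of its Lagrangian dual. Clearing denominators gives

$$
v(A,B)=\inf\{\mu:\mu A-B\in\mathcal C_G\},\qquad d(A,B)=\inf\{\mu:\mu A-B\in\mathcal D\},\tag{1}
$$

where

$$
\begin{aligned}
\mathcal C_G&=\{Q\in\mathbb S^n:\operatorname{tr}(GX^TQX)\ge0\ \text{ whenever }X^TJX=I_p\},\\
\mathcal D&=\{Q\in\mathbb S^n:\exists\,\eta,\ W\succeq0\ \text{ with }\operatorname{tr}(GX^TQX)-\eta^T\mathcal E(X,y)-\operatorname{tr}(W\mathcal P(X,y))\ge0\ \ \forall X,y\}.
\end{aligned}
$$

Both sets are convex cones, and $\mathbb S^n_+\subseteq\mathcal D\subseteq\mathcal C_G$.

A *lift of order $m$* of a set $\mathcal C\subseteq\mathbb S^n$ is an affine subspace $\mathcal L\subseteq\mathbb S^n\times\mathbb S^m$ such that

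$$\mathcal C=\{Q:(Q,\Gamma)\in\mathcal L\text{ for some }\Gamma\succeq0\}.$$

The inequality defining $\mathcal D$ says that the coefficients of $y$ vanish and that a matrix of order $np+1$ is positive semidefinite. Hence $\mathcal D$ has a lift of order $q+np+1$. A matrix S-lemma amounts to a lift of $\mathcal C_G$, and we write $m(G)$ for the least order of such a lift.

Put $b_j=\binom{n-2}{j-1}$. We prove that the gap can always be closed, and that

$$
\max_{2\le j\le p}\ \frac{b_j\,g_j}{g_j+(b_j-1)g_{j+1}}\ \le\ m(G)\ \le\ \overline m(G):=(n+1)\sum_{j:\,g_j>g_{j+1}}\binom{n-1}{j-1}.\tag{2}
$$

In particular, $b_p\le m(G)\le2n^2b_p$ if $p\le n/2$ or $G=I_p$. The lower bound also applies to approximation: if $q+np+1<b_p$, then $d/v$ is unbounded. For $n=42$ and $p=21$, order $q=42$ closes the gap in [1]. After one sign change, even a bounded ratio requires $q>10^{11}$.

The papers [4, 5] compute optimal values and do not address semidefinite certificates. Exterior powers give linear matrix inequalities for Schur–Horn orbitopes [6], and Clifford algebras give one for Lorentz-positive maps [7]. Our construction uses similar algebra, with a different identity. Large lower bounds on semidefinite lifts are known for hard combinatorial problems [8, 9] and for cones of polynomials [10]. The recent paper [11] also bounds extended formulations of an efficiently optimizable family of matroids. We know of no earlier superpolynomial bound for a trace minimization principle.

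Our lower bound starts from the factorization theorem of Gouveia, Parrilo and Thomas [12]. The idea of expanding a semialgebraic factorization at a generic point and rescaling it is due to Scheiderer [13] and Fawzi [14]. Fractional exponents play a related role in [15]. Those papers show that certain sets have no lift at all. We keep track of the order through the expansion and extract a finite matrix from it.

Section 2 proves the matrix S-lemma and closes the gap. Section 3 proves the lower bounds and examines the effect of the weight $G$. Section 4 concludes.

**Notation.** $\mathbb S^n$ is the space of real symmetric matrices of order $n$, and $\mathbb S^n_+$ is its positive semidefinite cone. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $t_+=\max\{t,0\}$. We put

$$N=n-2,\qquad [x,z]=x^TJz,\qquad \mathcal F_j=\{X\in\mathbb R^{n\times j}:X^TJX=I_j\}.$$

The first $j$ columns of $X$ form $X_j$, so that

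$$
\operatorname{tr}(GX^TQX)=\sum_{j=1}^p(g_j-g_{j+1})\operatorname{tr}(X_j^TQX_j).\tag{3}
$$

The exterior algebra $\Lambda(\mathbb R^N)$ carries its usual inner product. For $z\in\mathbb R^N$, let $\iota_z$ be the adjoint of the map $\xi\mapsto z\wedge\xi$. We use two standard facts.

(a) $\|z\wedge\xi\|^2+\|\iota_z\xi\|^2=\|z\|^2\|\xi\|^2$.

(b) If $\tau$ is the wedge product of an orthonormal basis of a subspace with orthogonal projector $P$, then $\|\tau\|=1$, $\|\iota_z\tau\|=\|Pz\|$ and $\|z\wedge\tau\|=\|(I-P)z\|$.

## 2 Strong Lagrangian duality for (LRS)

In this section we construct a fixed space of functions from which every inequality in $\mathcal C_G$ is a sum of squares. The first lemma lets us ignore degenerate positions.

**Lemma 1.** *Let $\{Z_x\}$ be any family in $\mathbb S^m_+$. The set of functions $x\mapsto\operatorname{tr}(\Gamma Z_x)$ with $\Gamma\succeq0$ is closed under pointwise limits of sequences.*

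*Proof.* Let $V$ be the sum of the ranges of the $Z_x$. Compressing $\Gamma$ to $V$ does not change the function. Some finite sum of the $Z_x$ is positive definite on $V$. Along a pointwise convergent sequence the compressed matrices are therefore bounded, and a subsequence converges. ∎

We use the classical coordinates of Möbius geometry. Choose a basis $e_0,e_\infty,e_1,\dots,e_N$ of $\mathbb R^n$ with

$$[e_0,e_0]=[e_\infty,e_\infty]=0,\qquad [e_0,e_\infty]=-1,$$

in which $e_1,\dots,e_N$ are $J$-orthonormal and $J$-orthogonal to $e_0,e_\infty$. Identify the span of $e_1,\dots,e_N$ with $\mathbb R^N$. For $c,u\in\mathbb R^N$ and $\rho>0$, define

$$
s(c,\rho)=\frac1\rho\Big(e_0+c+\frac{\|c\|^2-\rho^2}{2}e_\infty\Big),\qquad \ell(c,u)=u+(u^Tc)e_\infty .
$$

Direct computation gives

$$
[s(c,\rho),s(c',r)]=\frac{\rho^2+r^2-\|c-c'\|^2}{2\rho r},\quad
[s(c,\rho),\ell(c',u)]=\frac{u^T(c-c')}{\rho},\quad
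[\ell(c,u),\ell(c',u')]=u^Tu'.\tag{4}
$$

Hence, if $U=(u_1,\dots,u_{j-1})$ has orthonormal columns, then

$$F(c,\rho,U):=\big(s(c,\rho),\ell(c,u_1),\dots,\ell(c,u_{j-1})\big)\in\mathcal F_j .$$

**Lemma 2.** *Every $X\in\mathcal F_j$ with $X^TJe_\infty\ne0$ has the form $F(c,\rho,U)O$ with $O$ orthogonal.*

*Proof.* Apply an orthogonal matrix on the right so that the $e_0$-coefficient is positive in the first column and zero in the others. The first column $x$ satisfies $[x,x]=1$, so it equals some $s(c,\rho)$. Each other column has the form $u+te_\infty$, and $J$-orthogonality to $x$ forces $t=u^Tc$. These vectors $u$ are orthonormal by (4). ∎

The next identity is the main step of the construction. Let $T,T'\subseteq\mathbb R^N$ be subspaces with orthogonal projectors $P,P'$. Let $\tau$ be the wedge product of an orthonormal basis of $T$. Decompose it orthogonally as $\tau=\sum_{i\ge0}\tau_i$, where $\tau_i$ is a combination of wedge products with exactly $i$ factors in $T'$ and all other factors in $T'^\perp$.

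**Lemma 3.** *For $z\in\mathbb R^N$ and $\rho,r>0$, put*

$$\bar z=(I-P')z,\qquad \sigma=\rho^2+r^2-\|z\|^2,\qquad \xi=z\wedge\tau_0+\bar z\wedge\tau_1 .$$

*Then*

$$
\begin{aligned}
&\sigma^2+4\rho^2\|(I-P)z\|^2+4r^2\|\bar z\|^2+4\rho^2r^2\big(\operatorname{tr}(PP')-1\big)\\
&\quad=\|\sigma\tau+2\iota_z\xi-2r^2\tau_0\|^2+4\|z\wedge\xi\|^2+4\rho^2\|z\wedge\tau-\xi\|^2\\
&\qquad+4r^2\Big(\|\bar z\wedge\tau_0\|^2+\|\iota_{\bar z}\tau_1\|^2+\|\bar z\|^2\sum_{i\ge2}\|\tau_i\|^2\Big)+4\rho^2r^2\sum_{i\ge2}(i-1)\|\tau_i\|^2 .
\end{aligned}\tag{5}
$$

*Proof.* The vector $\xi$ is the orthogonal projection of $z\wedge\tau$ onto the products with at most one factor in $T'$. Thus $\langle\tau,\iota_z\xi\rangle=\|\xi\|^2$. Expanding and using (a), we find that the first two terms on the right of (5) sum to

$$
\sigma^2+4\rho^2\|\xi\|^2-4\rho^2r^2\|\tau_0\|^2+4r^2\big(\|\xi\|^2-2\langle\xi,z\wedge\tau_0\rangle+\|z\|^2\|\tau_0\|^2\big).
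$$

By the definition of $\xi$, the last bracket equals

$$
\|\bar z\wedge\tau_1\|^2-\|z\wedge\tau_0\|^2+\|z\|^2\|\tau_0\|^2=\|\bar z\wedge\tau_1\|^2+\|\iota_{\bar z}\tau_0\|^2 .
$$

Here we used (a) and $\iota_z\tau_0=\iota_{\bar z}\tau_0$.

Now add the other three terms of (5). The coefficient of $4\rho^2$ becomes $\|z\wedge\tau\|^2=\|(I-P)z\|^2$. By (a), the coefficient of $4r^2$ becomes $\|\bar z\|^2$. The coefficient of $4\rho^2r^2$ becomes $\sum_i i\|\tau_i\|^2-1$. Finally, for an orthonormal basis $\{f_l\}$ of $T'$, fact (b) gives

$$\sum_i i\|\tau_i\|^2=\sum_l\|\iota_{f_l}\tau\|^2=\operatorname{tr}(PP').\qquad∎$$

For every $X\in\mathcal F_j$ with $X^TJe_\infty\neq0$, fix coordinates $(c,\rho,U)$ as in Lemma 2. Also fix $\tau\in\Lambda^{N-j+1}(\mathbb R^N)$ associated with $T=(\operatorname{range}U)^\perp$. Let $\mathcal U_j$ be the space of functions of $X$ spanned by the coordinates of

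$$
\tau,\qquad \frac{\tau}{\rho},\qquad \frac{\|c\|^2-\rho^2}{\rho}\,\tau,\qquad \frac{c_l}{\rho}\,\tau,\qquad c\wedge\tau,\qquad \frac{c_l}{\rho}\,c\wedge\tau\qquad(1\le l\le N).
$$

Then

$$
\dim\mathcal U_j\le(N+3)\binom N{j-1}+(N+1)\binom N{j-2}\le(n+1)\binom{n-1}{j-1}.\tag{6}
$$

**Lemma 4.** *The following functions of $X$ are sums of squares of elements of $\mathcal U_j$:*

(i) *the constant $1$, and $\|X^Tx\|^2$ for every $x\in\mathbb R^n$;*

(ii) *$\|R^TJX\|^2-(j-k)_+$, for $1\le k\le N$ and every $R\in\mathcal F_{n-1-k}$ with $R^TJe_\infty\ne0$.*

*Proof.* (i) We have $1=\|\tau\|^2$. Define $x'\in\mathbb R^N$ by $x'_l=x^Te_l$. Fact (b) gives

$$\|X^Tx\|^2=\|(x^Ts(c,\rho))\,\tau\|^2+\|(x'+(x^Te_\infty)c)\wedge\tau\|^2 .$$

Both vectors on the right have their coordinates in $\mathcal U_j$.

(ii) The case $j\le k$ follows from (i), so let $j>k$. Write $R=F(c',r,U')O'$, $T'=(\operatorname{range}U')^\perp$ and $z=c-c'$. Since $\dim T'=k$,

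$$\|U^TU'\|^2=\operatorname{tr}\big((I-P)(I-P')\big)=j-1-k+\operatorname{tr}(PP').$$

By (4), the left side of (5) is therefore $4\rho^2r^2\big(\|R^TJX\|^2-(j-k)\big)$.

Divide (5) by $4\rho^2r^2$. The data $c',r,T'$ do not depend on $X$. Each $\tau_i$ is a fixed linear image of $\tau$, and $\xi$ is a fixed linear image of $c\wedge\tau-c'\wedge\tau$. Hence the coordinates of

$$\frac{\sigma\tau}{\rho},\qquad \frac{z_l\,\xi}{\rho},\qquad \frac{\tau_0}{\rho},\qquad z\wedge\tau-\xi,\qquad \frac{z_l\,\tau_i}{\rho},\qquad \tau_i$$

all lie in $\mathcal U_j$. Every term on the right is a sum of squares of linear combinations of these coordinates. ∎

We can now state the matrix S-lemma.

**Theorem 1 (Lorentzian matrix S-lemma).** *Let $m=\overline m(G)$. There is a map $Z:\mathcal F_p\to\mathbb S^m_+$ such that, for every $Q\in\mathbb S^n$, the following are equivalent:*

(i) *the system $\operatorname{tr}(GX^TQX)<0$, $X^TJX=I_p$ has no solution;*

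(ii) *there is $\Gamma\in\mathbb S^m_+$ such that*

$$\operatorname{tr}(GX^TQX)=\operatorname{tr}(\Gamma Z(X))\qquad\forall X\in\mathcal F_p.\tag{7}$$

*Since (7) defines a linear subspace of pairs $(Q,\Gamma)$, it follows that $m(G)\le\overline m(G)$.*

*Proof.* Clearly (ii) implies (i). For the converse, let $\mathcal F^\circ$ consist of the $X\in\mathcal F_p$ whose first column is not $J$-orthogonal to $e_\infty$. This set is dense, because a Lorentz transformation arbitrarily close to $I_n$ moves a given unit vector off a given hyperplane.

For $X\in\mathcal F^\circ$, let $\phi(X)$ list the values at $X_j$ of a basis of $\mathcal U_j$, for all $j$ with $g_j>g_{j+1}$. By (6), we may pad $\phi(X)$ with zeros to length $m$. Put $Z(X)=\phi(X)\phi(X)^T$.

Let $Q\in\mathcal C_G$. Taking $X=F(0,\rho,U)$ and letting $\rho\to0$ shows that $e_0^TQe_0\ge0$. Any $x\ne0$ with $[x,x]=0$ can serve as $e_0$ in this argument. So for $\epsilon>0$, the form $Q+\epsilon I_n$ is positive at all such $x$. Finsler's lemma [16] states that a form with this property becomes positive definite after subtracting a suitable real multiple of $J$.

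Simultaneous diagonalization now shows that, for $Q$ in a dense subset of $\mathcal C_G$, there is $V=(v_1,\dots,v_n)$ with

$$
V^TJV=J,\qquad V^TQV=\operatorname{Diag}(\lambda_1,\dots,\lambda_{n-1},-\lambda_0),\qquad \lambda_0<\lambda_1\le\dots\le\lambda_{n-1}.
$$

As $\mathcal C_G$ is invariant under Lorentz congruence, the subset remains dense if we also require $[v_{n-1},e_\infty]\ne0$.

For such a $Q$, put $R_k=(v_{k+1},\dots,v_{n-1})\in\mathcal F_{n-1-k}$. Then

$$Q=\lambda_1J+(\lambda_1-\lambda_0)Jv_nv_n^TJ+\sum_{k=1}^{N}(\lambda_{k+1}-\lambda_k)JR_kR_k^TJ,$$

and hence

$$
\operatorname{tr}(X_j^TQX_j)=\sum_{i=1}^j\lambda_i+(\lambda_1-\lambda_0)\|X_j^TJv_n\|^2+\sum_{k=1}^N(\lambda_{k+1}-\lambda_k)\big(\|R_k^TJX_j\|^2-(j-k)_+\big).
$$

Substitute this into (3). The first terms add up to $\sum_ig_i\lambda_i$. This number is nonnegative, being the value of $\operatorname{tr}(GX^TQX)$ at $X=(v_1,\dots,v_p)$. Lemma 4 therefore gives (7) on $\mathcal F^\circ$ with $\Gamma\succeq0$.

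By Lemma 1, such a matrix $\Gamma(Q)$ exists for every $Q\in\mathcal C_G$. Applying Lemma 1 again, now to the family $\{\Gamma(Q)\}$, extends $Z$ from $\mathcal F^\circ$ to $\mathcal F_p$. ∎

**Theorem 2.** *For every $G$ there is a redundant system of order $\overline m(G)$ such that $d(A,B)=v(A,B)$ for all $A\succ0$ and all $B\in\mathbb S^n$.*

*Proof.* Let $\{(Q_i,\Gamma_i)\}$ be a basis of the subspace defined by (7). To $X^TJX=I_p$, add a variable $Y\in\mathbb S^{\overline m(G)}$ and the constraints

$$\operatorname{tr}(GX^TQ_iX)-\operatorname{tr}(\Gamma_iY)=0\quad\forall i,\qquad Y\succeq0.$$

They are redundant, since $Y=Z(X)$ satisfies them.

Given $Q\in\mathcal C_G$, take $\Gamma$ from Theorem 1 and write $(Q,\Gamma)=\sum_i\eta_i(Q_i,\Gamma_i)$. Use the multipliers $\eta_i$ and $W=\Gamma$, and give the original equations multiplier zero. The expression defining $\mathcal D$ then vanishes identically. Thus $\mathcal D=\mathcal C_G$, and (1) applies. ∎

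## 3 A positive Lagrangian duality gap for small redundant systems

In this section we bound the order of an arbitrary lift from below. We first recall two known facts, with short proofs. The first is a special case of the trace minimization principle [4, 5].

**Lemma 5.** *If $1\le k\le N$, $R\in\mathcal F_{n-1-k}$ and $X\in\mathcal F_p$, then*

$$\operatorname{tr}(GX^TJRR^TJX)\ge\sum_{i>k}g_i.$$

*Proof.* Put $C=R^TJX_j$ and $Y=X_j-RC$. The columns of $Y$ lie in the $J$-orthogonal complement of $R$, on which $J$ has $k$ positive eigenvalues. Hence $Y^TJY=I_j-C^TC$ has at most $k$ positive eigenvalues, which gives $\|C\|^2\ge(j-k)_+$. Now apply (3). ∎

The second is the factorization theorem [12], with a semialgebraic choice as in [14].

**Lemma 6.** *Let $\mathcal C\subseteq\mathcal C_G$ contain $0$ and have a lift of order $m$. There are a map $Z:\mathcal F_p\to\mathbb S^m_+$ and a semialgebraic map $\Gamma:\operatorname{cl}\mathcal C\to\mathbb S^m_+$ such that*

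$$\operatorname{tr}(GX^TQX)=\operatorname{tr}\big(\Gamma(Q)Z(X)\big).$$

*If $\operatorname{cl}\mathcal C=\mathcal C_G$, then $m\ge m(G)$.*

*Proof.* Restrict the lift $\mathcal L$ to the smallest face of $\mathbb S^m_+$ containing all feasible $\Gamma$, so that Slater's condition holds. For fixed $X$, the minimum of $\operatorname{tr}(GX^TQX)$ over the lift is $0$. Semidefinite duality gives $Z(X)\succeq0$ such that (7) holds on $\mathcal L$.

By Lemma 1, equation (7) has a solution $\Gamma\succeq0$ for every $Q\in\operatorname{cl}\mathcal C$. Since (7) defines a linear subspace, the solution of least norm depends semialgebraically on $Q$. If $\operatorname{cl}\mathcal C=\mathcal C_G$, this subspace is a lift of $\mathcal C_G$. ∎

Suppose that a redundant system closes the gap for all data. Taking $A=I_n$ and $B=-Q$ in (1) gives $Q+\epsilon I_n\in\mathcal D$ for all $Q\in\mathcal C_G$ and $\epsilon>0$. Lemma 6 then yields

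$$q+np+1\ge m(G).\tag{8}$$

Call a matrix function of $(c,\rho)\in\mathbb R^N\times(0,\infty)$ *elementary* if it is a finite sum of terms $c^\nu\rho^eH_{\nu e}$, where $\nu\in\mathbb Z_{\ge0}^N$, $e\in\mathbb Q$ and the $H_{\nu e}$ are constant. The next lemma replaces a factorization by an elementary one of the same order.

**Lemma 7.** *Let $H_S(c,\rho)$ be semialgebraic $m\times m$ matrix functions, with $S$ ranging over a finite set. There are $c_0\in\mathbb R^N$ and elementary $m\times m$ matrix functions $H^0_S$ with the following property. Suppose that, for each $t>0$, a family of functions $f_S$ has a representation*

$$f_S(c,\rho)=\|H_S(c_0+tc,t\rho)V_t\|^2\qquad\forall c,\rho,S,$$

*with $V_t\in\mathbb R^{m\times m}$. Then there is $V\in\mathbb R^{m\times m}$ such that $f_S=\|H_S^0V\|^2$ for all $S$.*

*Proof.* We first choose $c_0$. Outside the zero set of a nonzero polynomial, each entry of each $H_S$ is continuous and is a root of a squarefree univariate polynomial with coefficients in $\mathbb R[c,\rho]$; see [17]. Multiply all these exceptional polynomials, leading coefficients and discriminants. Write the product as $\rho^aD(c,\rho)$ with $D(\cdot,0)\not\equiv0$, and choose $c_0$ with $D(c_0,0)\ne0$.

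Take a small complex polydisc around $(c_0,0)$ and remove $\{\rho=0\}$. This domain has fundamental group $\mathbb Z$, and over it the roots form finite unramified coverings. After a substitution $\rho=\zeta^L$, the roots are single-valued and holomorphic. Multiplication by a power of $\zeta$ makes them bounded, so they extend across $\zeta=0$. By continuity, each entry agrees with one root on

$$\Omega=\{\|c-c_0\|<\epsilon,\ 0<\rho<\epsilon\}$$

for small $\epsilon$. Thus on $\Omega$ each entry is a power of $\rho$ times a convergent power series in $c-c_0$ and $\rho^{1/L}$.

Give $\rho$ and the coordinates of $c-c_0$ degree one. Regard each column of $H_S$ as a single function of $(c,\rho,S)$, and filter the span of the columns by the lowest degree that occurs. Choose a basis adapted to this filtration; the change of basis is absorbed into $V_t$. The first $m_1$ columns then have linearly independent lowest homogeneous parts, of degrees $a_1,\dots,a_{m_1}$, and the other columns vanish on $\Omega$.

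Let $H_S^t(c,\rho)$ consist of the first $m_1$ columns of $H_S(c_0+tc,t\rho)$, with the $i$th column multiplied by $t^{-a_i}$. As $t\to0$, it converges pointwise to an elementary matrix $H_S^0$. The columns of $H^0_S$ are linearly independent as functions of $(c,\rho,S)$.

The hypothesis gives matrices $\Gamma_t\succeq0$ such that, at each fixed point and for all small $t$,

$$f_S=\operatorname{tr}\big(\Gamma_t\,(H_S^t)^TH_S^t\big).$$

By linear independence, the sum of $(H^0_S)^TH^0_S$ over some finite set of points $(c,\rho,S)$ is positive definite. Hence $\Gamma_t$ stays bounded as $t\to0$. Take a limit point $VV^T$, and pad $H^0_S$ and $V$ with zeros. ∎

All our lower bounds come from the following theorem. In it, $S$ ranges over the $k$-element subsets of $\{1,\dots,N\}$, and $\gamma\in\mathbb R^N$ ranges over the permutations of $(g_2,\dots,g_{n-1})$.

**Theorem 3.** *Let $1\le k\le N$ and $\theta\in\mathbb R$. Let $\mathcal C\subseteq\mathcal C_G$ contain $0$ and have a lift of order $m$. Suppose that*

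$$
Q_R:=JRR^TJ-\frac{\theta}{\operatorname{tr}G}J\in\operatorname{cl}\mathcal C\qquad\forall R\in\mathcal F_{n-1-k}.\tag{9}
$$

*Then there are $E_S,\Gamma_\gamma\in\mathbb S^m_+$ such that $M(S,\gamma):=\operatorname{tr}(E_S\Gamma_\gamma)$ satisfies*

$$
\theta-\sum_{l\notin S}\gamma_l\ \le\ M(S,\gamma)\ \le\ \min_{l\in S}\gamma_l .\tag{10}
$$

*Proof.* **We first obtain an elementary sum of squares.** Let $U_S$ have the columns $e_l$, $l\notin S$. Given $\gamma$, choose a permutation $\pi$ with $\gamma_{\pi(i)}=g_{i+1}$, and put $U_\gamma=(e_{\pi(1)},\dots,e_{\pi(p-1)})$. Write $\kappa=\sum_{l\notin S}\gamma_l-\theta$.

For any $c_0$ and $t>0$, take

$$R=F(c_0+tc,t\rho,U_S),\qquad X=F(c_0,t,U_\gamma).$$

By (4) and $g_1=1$, the value $\operatorname{tr}(GX^TQ_RX)$ equals

$$
f_S^\gamma(c,\rho)=\frac{(\|c\|^2-\rho^2-1)^2}{4\rho^2}+\sum_{l\notin S}c_l^2+\frac1{\rho^2}\sum_{l=1}^N\gamma_lc_l^2+\kappa .
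$$

This does not depend on $c_0$ or $t$.

With $\Gamma$ and $Z$ from Lemma 6, apply Lemma 7 to

$$H_S(c,\rho)=\Gamma\big(Q_{F(c,\rho,U_S)}\big)^{1/2}.$$

For each $\gamma$, its hypothesis holds with $V_t=Z(F(c_0,t,U_\gamma))^{1/2}$. We obtain $f_S^\gamma=\|H_S^0V_\gamma\|^2$, where $H^0_S$ does not depend on $\gamma$.

Let $D_S$ be the coefficient of $\rho^2$ minus the coefficient of $\rho^0$ in $2\rho H_S^0(0,\rho)$. Define

$$E_S=\tfrac14D_S^TD_S,\qquad \Gamma_\gamma=V_\gamma V_\gamma^T.$$

**Next we compare coefficients.** Fix $S$, $\gamma$ and $l\in S$. For real $x$, put $h(x,\rho)=2\rho H_S^0(xe_l,\rho)V_\gamma$. Then

$$
\|h(x,\rho)\|^2=(x^2-\rho^2-1)^2+4\gamma_lx^2+4\kappa\rho^2 .\tag{11}
$$

In a sum of squares, neither the lowest power of $\rho$ nor the part of highest total degree can cancel. So every monomial $x^i\rho^e$ in $h$ has $e\ge0$ and $i+e\le2$. The even part of $h$ therefore has the form

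$$
\bar h(x,\rho):=\frac{h(x,\rho)+h(-x,\rho)}2=x^2h_*+\sum_{0\le e\le2}\rho^eh_e .
$$

By construction, $M(S,\gamma)=\frac14\|h_2-h_0\|^2$. Since (11) is even in $x$, we also have $\|\bar h\|\le\|h\|$.

On the ray $x=\rho$, the right side of (11) is $1+4(\gamma_l+\kappa)\rho^2$. Thus $\bar h(\rho,\rho)=O(\rho)$ as $\rho\to\infty$, which forces

$$
h_*=-h_2,\qquad h_e=0\quad\text{for }1<e<2.\tag{12}
$$

Taking $x=1$ and letting $\rho\to0$ now gives $\|h_0-h_2\|^2\le4\gamma_l$. This is the upper bound in (10).

At $x=0$, equation (11) reads

$$\Big\|\sum_e\rho^eh_e\Big\|^2=1+(2+4\kappa)\rho^2+\rho^4 .$$

Hence $\|h_0\|=\|h_2\|=1$. By (12), only the pairs of exponents $(0,2)$, $(1,1)$ and $(2,0)$ contribute to the coefficient of $\rho^2$. Therefore

$$2\langle h_0,h_2\rangle+\|h_1\|^2=2+4\kappa.$$

It follows that $\|h_2-h_0\|^2=\|h_1\|^2-4\kappa\ge-4\kappa$, which is the lower bound in (10). ∎

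### 3.1 An unbounded gap below the binomial threshold

For $k=j-1$, the bounds (10) force a large submatrix of $M$ to have small off-diagonal entries. The trace estimate in the next proof is a known bound on positive semidefinite rank; see [18].

**Lemma 8.** *Let $2\le j\le p$ and $\delta>0$. If the hypotheses of Theorem 3 hold with $k=j-1$ and $\theta=\delta+\sum_{i>j}g_i$, then*

$$m\ge\frac{b_j\,\delta}{\delta+(b_j-1)g_{j+1}}.$$

*Proof.* For each of the $b_j$ sets $S$, choose a permutation $\gamma^S$ that places $g_2,\dots,g_j$ on $S$. By (10),

$$M(S,\gamma^S)\ge\delta,\qquad M(S',\gamma^S)\le g_{j+1}\quad(S'\ne S).$$

Put $E=\sum_SE_S$ and compress all matrices to the range of $E$. Replace $E_S$ by $E^{-1/2}E_SE^{-1/2}$ and $\Gamma_\gamma$ by $E^{1/2}\Gamma_\gamma E^{1/2}$. This preserves $M$ and makes $\sum_SE_S$ an identity matrix of order at most $m$. Consequently,

$$
M(S,\gamma^S)\le\operatorname{tr}E_S\cdot\operatorname{tr}\Gamma_{\gamma^S}
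=\operatorname{tr}E_S\sum_{S'}M(S',\gamma^S)
\le\operatorname{tr}E_S\,\big(M(S,\gamma^S)+(b_j-1)g_{j+1}\big).
$$

So $\operatorname{tr}E_S\ge\delta/(\delta+(b_j-1)g_{j+1})$. Summing over $S$ proves the claim. ∎

**Theorem 4.** *The bounds (2) hold for every $G$. In particular:*

(i) *if $p\le n/2$ or $G=I_p$, then*

$$\binom{n-2}{p-1}\le m(G)\le2n^2\binom{n-2}{p-1};$$

(ii) *for every $p$, with $b^*=\max_{j\le p}b_j$, we have $b^*\le\max_Gm(G)\le2n^2b^*$.*

*Proof.* The upper bound in (2) is Theorem 1. By Lemma 5, condition (9) holds for $\mathcal C=\mathcal C_G$, $k=j-1$ and $\theta=\sum_{i\ge j}g_i$. Lemma 8 with $\delta=g_j$ gives the lower bound. Its term with $j=p$ equals $b_p$.

Pascal's rule gives $\binom{n-1}{j-1}\le2b^*$ for $j\le p$, so $\overline m(G)\le2n^2b^*$. If $p\le n/2$, then $b^*=b_p$. If $G=I_p$, then $\overline m(G)=(n^2-1)b_p/(n-p)$. This proves (i) and the upper bound in (ii).

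Finally, choose $j\ge2$ with $b_j=b^*$, and choose $G$ with $g_{j+1}<g_j/b_j^2$. The lower bound in (2) then exceeds $b_j-1$, and $m(G)$ is an integer. ∎

When $j=p$, the bound in Lemma 8 does not depend on $\delta$. This gives the same threshold for approximation within any factor.

**Theorem 5.** *Let $G$ be arbitrary, and consider any redundant system whose order satisfies*

$$q+np+1<\binom{n-2}{p-1}.$$

*Then*

$$\sup_{A\succ0}\frac{d(A,J)}{v(A,J)}=+\infty .$$

*Proof.* For $B=J$ the numerator of (LTRP) equals $\operatorname{tr}G$, so $v(A,J)>0$. Suppose that $d(A,J)\le K\,v(A,J)$ for some $K>0$ and all $A\succ0$.

Take $R\in\mathcal F_{n-p}$ and $A=JRR^TJ+\epsilon I_n$. Lemma 5 with $k=p-1$ gives $v(A,J)\le\operatorname{tr}G/g_p$. By (1) and $\mathcal D+\mathbb S^n_+\subseteq\mathcal D$,

$$\frac{2K\operatorname{tr}G}{g_p}\,A-J\in\mathcal D .$$

Rescale and let $\epsilon\to0$. This proves (9) for $\mathcal C=\mathcal D$, with $k=p-1$ and $\theta=g_p/(2K)$. Lemma 8 with $j=p$ then gives $q+np+1\ge b_p$, a contradiction. ∎

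### 3.2 A gap caused by the weight matrix

For $p=n-1$ and $G=I_p$, Theorem 2 closes the gap with order $n^2-1$. The weights used in the proof of Theorem 4(ii) need exponential order, but they are very ill conditioned. We now show that well-conditioned weights already rule out polynomial order.

The last part of the proof follows Razborov's trace norm argument for set disjointness [19], with Markov's inequality used as in Nisan and Szegedy [20]. That inequality states that a real polynomial $P$ of degree at most $D$ satisfies $\max|P'|\le2D^2\max|P|$ on any interval of length one.

**Theorem 6.** *Let $n=3k+2$, $p=n-1$ and $G=\operatorname{Diag}(I_{2k+1},wI_k)$, where $k\ge1$ and $0<w<1$. Then*

$$\log_2m(G)\ge\tfrac13\sqrt{2(1-w)k}-3 .$$

*For fixed $w$, every redundant system that closes the gap therefore has order $2^{\Omega(\sqrt n)}$.*

*Proof.* Put $m=m(G)$. By Lemma 5, Theorem 3 applies to $\mathcal C_G$ with $\theta=\sum_{i>k}g_i=k+1+wk$.

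Split $\{1,\dots,3k\}$ into $k$ triples. Let $S$ and $S'$ range over the sets containing exactly one element of each triple. Let $\gamma^{S'}$ equal $w$ on $S'$ and $1$ elsewhere. The left side of (10) is then $1-(1-w)|S\cap S'|$. Thus the $3^k\times3^k$ matrix $M_{SS'}=M(S,\gamma^{S'})$ has entries in $[0,1]$, and

$$
M_{SS'}=1\ \text{ if }S\cap S'=\emptyset,\qquad M_{SS'}=w\ \text{ if }|S\cap S'|=1.\tag{13}
$$

Its rank is at most $m^2$, so its nuclear norm is at most $m\|M\|\le m3^k$.

Let $\mathbf 1\in\mathbb R^3$ be the all-ones vector, and define

$$T_z=zI_3+\frac{1-z}3\mathbf 1\mathbf 1^T,\qquad \psi(z)=3^{-k}\operatorname{tr}\big(M\,T_z^{\otimes k}\big).$$

For $-\frac12\le z\le1$, the value $\psi(z)$ is an average of $M_{SS'}$. In this average, $S$ and $S'$ agree in each triple independently with probability $(1+2z)/3$. Hence $0\le\psi\le1$ on that interval, and (13) gives

$$\psi'(-\tfrac12)=-\tfrac23(1-w)k.$$

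For complex $|z|\le1$, the matrix $T_z$ is normal with eigenvalues $1,z,z$. So $|\psi(z)|\le m$, and by Cauchy's estimate every coefficient of $\psi$ has modulus at most $m$.

Let $P$ be the truncation of $\psi$ at degree $D=\lceil\log_2m\rceil$. On $[-\frac12,\frac12]$ we have

$$|\psi-P|\le m2^{-D}\le1,\qquad|\psi'-P'|\le m(D+2)2^{1-D}\le2(D+2).$$

In particular $|P-\frac12|\le\frac32$ there, and Markov's inequality gives $|P'|\le3D^2$. Evaluating at $-\frac12$ yields

$$\tfrac23(1-w)k\le3D^2+2(D+2)\le3(\log_2m+3)^2.$$

This proves the bound on $m(G)$. The last assertion follows from (8). ∎

**Remark 1.** The left side of (10), viewed as a matrix in $(S,\gamma)$, has rank less than $n$. The large lower bounds arise because $M$ must also be nonnegative. On the ordinary Stiefel manifold there is no such obstruction, since the constraint $XX^T\preceq I_n$ of [1] works for every weight.

## 4 Conclusion

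After one sign of the orthogonality constraint is reversed, redundant constraints and scaling still close the duality gap of the generalized trace ratio problem. The necessary order, however, rises from $n$ to $\binom{n-2}{p-1}$, up to polynomial factors. This holds for every weight when $p\le n/2$, and for every $p$ in the unweighted case. A dual of order below this binomial coefficient guarantees no finite approximation factor. We have also determined the worst case over all weights, for every $p$, up to a factor $2n^2$.

For $p>n/2$ and a given non-scalar weight, our bounds need not match. In the setting of Theorem 6 they leave the range

$$2^{\Omega(\sqrt n)}\le m(G)\le2^{O(n)},$$

and the true order there remains open.

## References

1. Yang, M., Xia, Y.: Closing the duality gap of the generalized trace ratio problem. arXiv:2411.09187 (2024)
2. Anstreicher, K., Wolkowicz, H.: On Lagrangian relaxation of quadratic matrix constraints. SIAM J. Matrix Anal. Appl. 22, 41–55 (2000)
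3. Xia, Y., Wang, S., Sheu, R.-L.: S-lemma with equality and its applications. Math. Program. 156, 513–547 (2016)
4. Kovač-Striko, J., Veselić, K.: Trace minimization and definiteness of symmetric pencils. Linear Algebra Appl. 216, 139–158 (1995)
5. Liang, X., Wang, L., Zhang, L.-H., Li, R.-C.: On generalizing trace minimization. arXiv:2104.00257 (2021)
6. Sanyal, R., Sottile, F., Sturmfels, B.: Orbitopes. Mathematika 57, 275–314 (2011)
7. Hildebrand, R.: An LMI description for the cone of Lorentz-positive maps II. Linear Multilinear Algebra 59, 719–731 (2011)
8. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC, 567–576 (2015)
9. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
10. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. 3, 128–151 (2019)
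11. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248–264 (2013)
13. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26–44 (2018)
14. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575 (2019)
15. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
16. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. 9, 188–192 (1936/37)
17. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
18. Lee, T., Wei, Z., de Wolf, R.: Some upper and lower bounds on PSD-rank. Math. Program. 162, 495–521 (2017)
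19. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izv. Math. 67, 145–159 (2003)
20. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 301–313 (1994)
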